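# On the Recovery Guarantees of Learning-based Iterative Methods with Arbitrary Modules

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learning-based iterative methods solve inverse problems by alternating a fidelity step with a trained denoising module. Safeguarded schemes such as FIMA allow this module to be arbitrary, but they only lead to critical points of a handcrafted energy. Bounds on the distance to the true signal have required structural conditions on the module, such as Lipschitz continuity. This paper shows that, for Gaussian measurements, no such condition is needed. We give a safeguarded iteration whose true error is controlled by state evolution for every measurable, possibly randomized, module. The bound holds at finite sample size and does not involve the signal dimension. In particular, if a module removes white noise of every variance $\tau^2$ with mean squared error at most $d\tau^2$, then $(1+\varepsilon)d$ measurements, plus a polylogarithmic term, suffice for recovery with polynomially many calls. The constant one is optimal. As an application, $D\times D$ matrices of rank $r=o(D)$ are recovered in polynomial time from $(2+\varepsilon)rD$ measurements, which asymptotically matches their degrees of freedom.

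**Index Terms**—Nonconvex inverse problems, learning-based iteration, state evolution, compressed sensing.

## 1 Introduction

Many tasks in imaging and statistics ask for a signal $x^\star\in\mathbb R^n$ given $m$ linear measurements
$$y=Tx^\star+\sigma w. \tag{1}$$
The classical approach minimizes an energy $\Psi=f+g$, made of a fidelity $f$ and a possibly nonconvex prior $g$, by proximal gradient steps [2]. Learning-based methods replace the proximal map of $g$ by a trained denoiser [3], and they often reconstruct much better.

Liu, Cheng, He, Fan, Lin and Luo [1] asked what can be proved when nothing is assumed about the trained module. Their Flexible Iterative Modularization Algorithm (FIMA) treats each output of the module as a proposal, tests it, and then takes a proximal gradient step. When the test compares values of $\Psi$, all accumulation points are critical for $\Psi$, whatever the module is.

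However, this conclusion is the same for an excellent network and for a useless one. It does not bound the distance to $x^\star$, and so it cannot explain the gains in accuracy reported in [1]. The underlying question is whether *a module that denoises well must also solve the inverse problem*.

For Gaussian $T$ there is a precise prediction. Suppose that the module has squared error $\mathcal E(\tau)$ on $x^\star$ under white noise of variance $\tau^2$. Then a suitable iteration should follow the *state evolution*
$$\|x^{k+1}-x^\star\|^2\approx\mathcal E(\tau_k),\qquad \tau_k^2=\frac{\|x^k-x^\star\|^2+\sigma^2}{m}. \tag{2}$$
If $\mathcal E(\tau)\le d\tau^2$, slightly more than $d$ measurements should therefore suffice. Donoho, Johnstone and Montanari [4] proposed this law for approximate message passing (AMP), and Metzler, Maleki and Baraniuk [5] tested it on image denoisers. Its proofs for general denoisers use Lipschitz bounds [7] or convexity [8], [9]. These exclude modules that select a support, match patches or truncate a spectrum, and they are hard to certify for deep networks.

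This paper obtains the guarantee (2) with the freedom that FIMA gives to the module. Our contributions are as follows.

1. We design a fidelity step that needs no derivative of the module, and a monitor that tracks the true error. The resulting iteration satisfies a finite-sample, dimension-free form of (2) for every module (Theorem 1).
2. We reduce Gaussian compressed sensing to denoising in a black-box way, with polynomial cost and the optimal constant (Theorem 2). A bound on the mean squared error is the only hypothesis on the denoiser.
3. We extend the analysis to blurred measurements, and we recover low-rank matrices in polynomial time at the information-theoretic limit.

## 2 Related Work

### 2.1 Convex Solvers and Message Passing

For convex priors, the link between denoising error and the number of measurements was proved in [8], [9]. State evolution was established in [6] for coordinatewise Lipschitz denoisers, and in [7], [10] for uniformly Lipschitz non-separable ones. These results take $m,n\to\infty$ proportionally, with a fixed number of iterations. Finite-sample versions exist for coordinatewise maps [11], [12] and for general Lipschitz maps [13]. For product priors, state evolution with the Bayes denoiser is optimal among Lipschitz first-order methods [14], [15].

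The closest results to ours are [7], [13]. We analyze a different iteration and make no claim about AMP itself. Other ways of computing the AMP correction appear in [22], [23].

Several of our tools are borrowed. Gaussian conditioning comes from [24], [6], and orthogonalized iterates are used in [15]. Held-out measurements were used in [25], and our counting argument for reusing them follows [26]. Lemma 1 is the basic inequality of randomized smoothing [27], [28]. Lemma 2 is Schechtman's argument for Dvoretzky's theorem [29]. Adding noise in order to reuse data is a theme of [30].

### 2.2 Learning-based Iterative Methods

Plug-and-play iterations converge when the denoiser obeys suitable Lipschitz bounds [16] or is a gradient step [17]. Recovery guarantees assume Lipschitz or restricted Lipschitz conditions [18], [19], or concern Bayes denoisers and their approximations [20]. Safeguards [1], [21] accept arbitrary modules, but their conclusions refer to a handcrafted optimization problem. We know of no earlier result that reaches the threshold predicted by (2) from the denoising error alone.

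## 3 The Proposed Algorithms

Throughout, $x^\star$ is fixed, $\sigma\ge0$, and the entries of $T\in\mathbb R^{m\times n}$ and $w\in\mathbb R^m$ are independent $N(0,1)$. We write
$$\rho(x)=\|x-x^\star\|^2+\sigma^2,\qquad \rho_k=\rho(x^k).$$
We fix $\varepsilon\in(0,1/20]$ and $\delta\in(0,1/2]$. The letter $\xi$, with any index, denotes a fresh standard Gaussian vector, and $C,C_1,\dots$ denote absolute constants. Proofs are in the Appendix.

### 3.1 Abstract Denoising Modules

A *module* is a measurable map $\mathcal A(z,\tau)\in\mathbb R^n$ of an input $z\in\mathbb R^n$ and a noise level $\tau$. It may use a fresh random seed at each call. It is chosen independently of $(T,w)$, and nothing else is assumed. For $p\in(0,1)$, we measure its quality by the quantile
$$\mathcal E_p(\tau)=\min\big\{t:\ \mathbb P\big(\|\mathcal A(x^\star+\tau\xi,\tau)-x^\star\|^2\le t\big)\ge p\big\}.$$

Such a module may fail badly on any input that is not typical of white noise. The iterates depend on $T$, so ordinary fidelity steps need not produce typical inputs. Using new measurements at each iteration would remove the dependence, but it would multiply $m$ by the number of iterations.

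### 3.2 Held-out Calibration and Monitoring

Split the rows of (1) once into blocks $(y_i,T_i)$, $i=1,2,3$, of sizes $m_2=m_3=\lfloor\varepsilon m\rfloor$ and $m_1=m-2m_2$. The first block supplies directions and the second supplies their coefficients. The third defines the monitor
$$M(x)=\|y_3-T_3x\|^2/m_3 .$$
Noise levels come from a finite grid $\Lambda=\{\tau_{\max}(1+\varepsilon)^{-j/2}:0\le j<|\Lambda|\}$, whose least element is $\tau_{\min}$.

---
**Algorithm 1** Held-out FIMA (hFIMA)

**Require:** $x^0$, $\mathcal A$, $\Lambda$, and integers $K,R\ge1$. The matrices $Q_1,Q_2$ start empty.

For $k=0,\dots,K-1$:

1. For $i=1,2$, set $r_i=y_i-T_ix^k$. If the component of $r_i$ orthogonal to the columns of $Q_i$ is nonzero, normalize it and append it to $Q_i$.
2. Set $v^k=x^k+\dfrac{T_1^\top Q_1Q_2^\top r_2}{\sqrt{m_1m_2}}$ and $s_k=\dfrac{\|r_2\|}{\sqrt{m_1m_2}}$.
3. Let $\tau_k$ be the least $\tau\in\Lambda$ with $(1-\varepsilon)\tau^2\ge s_k^2$. If there is none, set $x^{k+1}=x^k$ and skip Steps 4–6.
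4. Set $b^k=v^k+\sqrt{(1-\varepsilon)\tau_k^2-s_k^2}\;\xi^k$.
5. Compute the proposals $u^{k,j}=\mathcal A(b^k+\sqrt\varepsilon\,\tau_k\xi^{k,j},\tau_k)$ for $j=1,\dots,R$.
6. Let $x^{k+1}$ be the first minimizer of $M$ among $x^k,u^{k,1},\dots,u^{k,R}$.
---

Almost surely, $Q_1$ and $Q_2$ have equally many columns (Lemma 3). For $R=1$, Step 6 is the explicit policy of [1] with $M$ in place of $\Psi$.

Step 2 is the main new ingredient. Consider the QR factorization of all the residuals of a block. In the first block, the triangular factor is distorted, because the iterates were built from $T_1^\top$. The transpose of the second block is never applied, so its triangular factor stays accurate. Step 2 combines the orthonormal factor of the first block with the triangular factor of the second.

**Proposition 1.** *Let $\ell_0=K+\log(1/\delta)$ and $m\ge C_0\varepsilon^{-3}\ell_0$. On an extended probability space there is a standard Gaussian matrix $G\in\mathbb R^{n\times K}$, independent of the algorithm's random numbers, with the following property. With probability at least $1-\delta/4$, for every $k<K$,*
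$$v^k=x^\star+Gc^k+\Delta^k,\qquad \|c^k\|=s_k,\qquad \|\Delta^k\|\le C_1s_k\sqrt{\ell_0/\varepsilon},$$
*and $(1-\varepsilon)\rho_k\le m_1s_k^2\le(1+\varepsilon)\rho_k$.*

The vector $c^k$ may depend on $G$ in any way. The small extra noise in Step 5 limits how much the module can react to this dependence or to $\Delta^k$. This gives our main result.

**Theorem 1.** *There is an absolute constant $C$ for which the following holds. Let $\mathcal A$ be any module, let $x^0$ be fixed with $m\tau_{\max}^2\ge2\rho_0$, and put $\ell=K+\log(|\Lambda|/\delta)$. Assume that*
$$m\ge C\varepsilon^{-3}\big(K\log(R+1)+\log(1/\delta)\big), \tag{3}$$
*and that at least one of the following holds:*
$$\text{(a)}\ \ p\ge1-e^{-C\ell/\varepsilon^2},\qquad\quad \text{(b)}\ \ R\ge e^{C(\ell+\log(1/p))/\varepsilon^2}.$$
*For $\tau\in\Lambda$, let $\mathcal U_\tau$ be any Borel set with $\mathbb P(\mathcal A(x^\star+\tau\xi,\tau)\in\mathcal U_\tau)\ge p$. Then, with probability at least $1-\delta$:*

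*(i) Every iterate and every proposal $x$ satisfies $|M(x)-\rho(x)|\le\varepsilon\rho(x)$. Hence $\rho_k\le(1+3\varepsilon)\rho_j$ whenever $j\le k\le K$.*

*(ii) Every $\tau_k$ is defined, and $\rho_k/m\le\tau_k^2\le\max\{\tau_{\min}^2,(1+6\varepsilon)\rho_k/m\}$.*

*(iii) At every iteration $k$, some proposal lies in $\mathcal U_{\tau_k}$.*

*In particular, if $\mathcal U_\tau=\{u:\|u-x^\star\|^2\le\mathcal E_p(\tau)\}$, then*
$$\rho_{k+1}\le(1+3\varepsilon)\big(\sigma^2+\mathcal E_p(\tau_k)\big)\qquad\text{for all }k<K. \tag{4}$$

**Corollary 1.** *In the setting of Theorem 1, suppose that $\mathcal E_p(\tau)\le d\tau^2+\kappa^2$ on $\Lambda$ and that $\gamma:=(1+10\varepsilon)d/m<1$. Then, with probability at least $1-\delta$, (i) holds and*
$$\rho_k\le\gamma^k\rho_0+\frac{(1+3\varepsilon)(\sigma^2+\kappa^2+d\tau_{\min}^2)}{1-\gamma}\qquad\text{for all }k\le K. \tag{5}$$
*If only $\mathbb E\|\mathcal A(x^\star+\tau\xi,\tau)-x^\star\|^2\le d_0\tau^2+\kappa_0^2$ is known, the quantile bound holds with $p=\varepsilon/2$, $d=(1+\varepsilon)d_0$ and $\kappa^2=(1+\varepsilon)\kappa_0^2$.*

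**Remark 1.** In case (a), one call per iteration suffices. For fixed $K,|\Lambda|,\varepsilon,\delta$, this covers every sequence of modules whose error concentrates in probability, however slowly. If $p\ge1-e^{-\varepsilon m}$, it allows $K$ of order $\varepsilon^3m$. With $R=1$ and shells $\mathcal U_\tau=\{u:\mathcal E^-(\tau)\le\|u-x^\star\|^2\le\mathcal E^+(\tau)\}$, the prediction is two-sided:
$$\min\{\rho_k,\sigma^2+\mathcal E^-(\tau_k)\}\le\rho_{k+1}\le(1+3\varepsilon)\min\{\rho_k,\sigma^2+\mathcal E^+(\tau_k)\}.$$

**Remark 2.** The leading constants in (5) are optimal. Projection onto a subspace of dimension $d$ has mean squared error $d\tau^2$ on that subspace, and $m<d$ measurements cannot identify a generic element of it. With noise, the minimax risk on the subspace is $d\sigma^2/(m-d-1)$. As $\varepsilon$ and $\tau_{\min}$ tend to zero, the floor in (5) corresponds to the squared error $d\sigma^2/(m-d)$.

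### 3.3 High Accuracy via Restarts

Theorem 1 becomes expensive for large $K$, because each iteration reveals more about $T$. Once the error is very small, we can erase this information. We add noise that is much larger than the current error, yet smaller than the initial one. The new point is almost independent of $T$, so the same measurements can be used again.

Let $\omega_0^2\ge\rho(x^0)$ be known. For an integer $J\ge1$, set
$$\omega_j=2^{-j}\omega_0,\quad \delta'=\frac{\delta}{3J},\quad \nu=\sqrt{\frac{\delta'}{8n}},\quad \zeta=\delta'\nu,\quad K=\Big\lceil\frac1\varepsilon\log\frac{2}{\varepsilon\zeta^2}\Big\rceil .$$
Let $\Lambda_j$ be the shortest grid with $m\tau_{\max}^2=2\omega_j^2$ and $m\tau_{\min}^2\le\varepsilon^2\zeta^2\omega_j^2/2$.

---
**Algorithm 2** Restarted hFIMA

For $j=0,\dots,J-1$:

1. Run Algorithm 1 from $x^0$ with the grid $\Lambda_j$. Call its last iterate $\hat x_j$.
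2. If $M(\hat x_j)>(1-\varepsilon)\zeta^2\omega_j^2$ or $j=J-1$, return $\hat x=\hat x_j$.
3. Otherwise reset $x^0=\hat x_j+\nu\omega_j\xi$.
---

**Theorem 2.** *Let $\mathcal L=\log(nJ/(\varepsilon\delta))$. Suppose that $\mathcal E_p(\tau)\le d\tau^2+\kappa^2$ whenever $0<m\tau^2\le2\omega_0^2$, and that $\gamma=(1+10\varepsilon)d/m\le1-\varepsilon$. For suitable absolute constants $C',C''$, assume one of the following:*

*(a) $p\ge1-e^{-C'\mathcal L/\varepsilon^3}$, $R=1$ and $m\ge C''\mathcal L/\varepsilon^4$;*

*(b) $p\ge\varepsilon/2$, $R=\lceil e^{C'\mathcal L/\varepsilon^3}\rceil$ and $m\ge C''\mathcal L^2/\varepsilon^7$.*

*Then Algorithm 2 performs $O(J\mathcal L/\varepsilon)$ iterations, and with probability at least $1-\delta$,*
$$\rho(\hat x)\le\max\Big\{4^{-J}\omega_0^2,\ \frac{(1+6\varepsilon)(\sigma^2+\kappa^2)}{1-\gamma}\Big\}.$$

**Remark 3.** Take $\sigma=0$ and any module with mean squared error at most $d_0\tau^2$. By case (b),
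$$m\ge\max\{(1+14\varepsilon)d_0,\ C''\mathcal L^2/\varepsilon^7\}$$
measurements give $J$ bits of accuracy. For fixed $\varepsilon$, the number of calls is polynomial in $n$, $J$ and $1/\delta$. Thus every efficient denoiser yields an efficient recovery algorithm at the threshold predicted in [4].

### 3.4 Multi-block Extension

Suppose that there are $N$ independent systems of the form (1), with the same $x^\star$. System $a$ has $m^{(a)}$ rows and noise level $\sigma_a>0$. Define the effective noise variance
$$V(t)=\Big(\sum_{a=1}^N\frac{m^{(a)}}{t+\sigma_a^2}\Big)^{-1},\qquad V_k=V(\|x^k-x^\star\|^2).$$
Split each system as before, and run Steps 1–2 on it to obtain $v^{k,a}$ and $s_{k,a}$. Let $M_a$ be its monitor. Then run Steps 3–6 with
$$s_k^{-2}=\sum_as_{k,a}^{-2},\qquad v^k=s_k^2\sum_as_{k,a}^{-2}v^{k,a},\qquad M=\Big(\sum_a\frac{m^{(a)}}{M_a}\Big)^{-1}.$$

**Corollary 2.** *Suppose that every $m^{(a)}$ satisfies (3) with $\delta/N$ in place of $\delta$, and that $\tau_{\max}^2\ge2V_0$. Assume (a) or (b) of Theorem 1 with $\ell=N(K+\log(N|\Lambda|/\delta))$. Then, with probability at least $1-\delta$, for all $k<K$,*
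$$V_k\le\tau_k^2\le\max\{\tau_{\min}^2,(1+6\varepsilon)V_k\},\qquad V_{k+1}\le(1+3\varepsilon)V(\mathcal E_p(\tau_k)).$$

## 4 Applications

**Sparse coding with a learned module.** Let $x^\star$ have at most $k_0<n$ nonzero entries. The proximal map of the $\ell_0$ prior in [1] is hard thresholding, which is discontinuous. Use the threshold $\lambda\tau$, where $\lambda=\sqrt{2\log(n/k_0)}$. A nonzero coordinate has risk at most $(\lambda+1)^2\tau^2$, and a zero coordinate has risk at most $(\lambda+1)e^{-\lambda^2/2}\tau^2$. So Remark 3 applies with $d_0=k_0(\lambda+1)(\lambda+2)$.

Now let $\mathcal A$ toss a fair coin and apply either this map or an arbitrary network. Its quantile $\mathcal E_{p/2}$ is at most the smaller of the two quantiles $\mathcal E_p$. In case (b), the bound (4) therefore uses the better of the two modules at each noise level.

**Deconvolution.** Consider the model $y=BWx^\star+\sigma w$ of [1], with $\sigma>0$ and a Gaussian dictionary $W\in\mathbb R^{m\times n}$ in place of wavelets. Let the blur $B$ have singular values $\lambda_1\ge\dots\ge\lambda_m>0$, and let $N$ divide $m$.

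Diagonalizing $B$ gives independent Gaussian rows with noise levels $\sigma/\lambda_i$. Cut them into $N$ consecutive groups of equal size, and add noise to bring each row to the largest level in its group. Corollary 2 then applies, with
$$V(t)^{-1}\ge\sum_{i>m/N}\frac{\lambda_i^2}{\lambda_i^2t+\sigma^2}.$$
No bound on the condition number of $B$ is required.

**Low-rank recovery.** Let $x^\star=X^\star$ be a $D\times D$ matrix of rank at most $r$. Fix $\alpha\in(0,1)$. On input $(Y,\tau)$, the module draws a standard Gaussian matrix $\Xi$ and forms
$$Y'=Y+\alpha\tau\Xi,\qquad Y''=Y-\alpha^{-1}\tau\Xi .$$
It returns $P_LY''P_R$, where $P_L$ and $P_R$ project onto the top $r$ left and right singular vectors of $Y'$. This module is randomized and discontinuous.

**Corollary 3.** *Fix $\eta>0$. Let $1\le r=o(D)$, $\sigma=0$ and $m=\lceil(2+\eta)rD\rceil$, and let $J$ and $1/\delta$ be at most polynomial in $D$. There are $\alpha,\varepsilon$, depending only on $\eta$, such that the following holds for all large $D$. For every $X^\star$ of rank at most $r$ with $\|X^\star\|_F\le\omega_0$, Algorithm 2 started at zero returns $\hat X$ with*
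$$\|\hat X-X^\star\|_F\le2^{-J}\omega_0$$
*with probability at least $1-\delta$. It uses polynomially many arithmetic operations, Gaussian samples and singular value decompositions.*

These matrices have $r(2D-r)$ degrees of freedom, so the constant $2$ is optimal. Nuclear norm minimization needs about $6rD$ measurements in this regime [8]. The denoising constant $2$ is known for fixed rank [31]. Near-optimal recovery by AMP with singular value shrinkage was predicted and observed in [32]. We know of no earlier proof of polynomial-time recovery at this threshold for $r=o(D)$.

## 5 Conclusion

For Gaussian measurements, the denoising error of a module is enough to control the reconstruction error of a safeguarded iteration, at the optimal number of measurements. The results have limits. They hold for each fixed signal, and they do not cover a fixed wavelet dictionary or blind deconvolution. The constants are not optimized, and the polynomial in case (b) has high degree when $\varepsilon$ is small. We report no experiments.

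## Appendix A: Proofs

### A.1 Preliminaries

Let $\Phi$ be the standard normal distribution function. For $t\ge0$,
$$e^{-t^2-2}\le\Phi(-t)\le e^{-t^2/2}. \tag{6}$$
We use the following standard facts. See [33] for (F1)–(F4) and [34] for (F5).

- **(F1)** If $F$ is $L$-Lipschitz, then $\mathbb P(F(\xi)\ge\mathbb EF(\xi)+t)\le e^{-t^2/(2L^2)}$.
- **(F2)** $\mathbb P(|\chi_k^2/k-1|>\varepsilon)\le2e^{-k\varepsilon^2/8}$, and $\mathbb P(|\chi_k-\sqrt k|>1+t)\le2e^{-t^2/2}$.
- **(F3)** A $K\times K$ matrix with independent entries, each $N(0,1)$ or zero, has norm $O(\sqrt{K+t})$ with probability at least $1-2e^{-t}$.
- **(F4)** (Dudley) Let $(X_\theta)$ be a continuous process on the unit sphere of $\mathbb R^k$ with $\mathbb P(|X_\theta-X_{\theta'}|>u\|\theta-\theta'\|)\le2e^{-u^2/2}$. Then $\sup|X_\theta-X_{\theta'}|=O(\sqrt{k+t})$ with probability at least $1-2e^{-t}$.
- **(F5)** (Bartlett) Let $Z=QS$ be the QR factorization, with positive diagonal, of a standard Gaussian $k\times K$ matrix, $K\le k$. The entries of $S$ are independent, with $S_{jj}\sim\chi_{k-j+1}$ and $S_{ij}\sim N(0,1)$ for $i<j$.

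**Lemma 1** ([27], [28]). *Let $\varphi:\mathbb R^n\to[0,1]$ be measurable, and neither almost everywhere $0$ nor almost everywhere $1$. Then $\psi(z)=\Phi^{-1}(\mathbb E\varphi(z+\sqrt\varepsilon\,\xi))$ is $\varepsilon^{-1/2}$-Lipschitz.*

*Proof.* Fix $z\ne z'$ and the value of $\mathbb E\varphi(z+\sqrt\varepsilon\xi)$. By the Neyman–Pearson lemma, $\mathbb E\varphi(z'+\sqrt\varepsilon\xi)$ is smallest when $\varphi$ is the indicator of a half-space normal to $z'-z$. It then equals $\Phi(\psi(z)-\|z'-z\|/\sqrt\varepsilon)$. ∎

**Lemma 2** ([29]). *Let $F:\mathbb R^n\to\mathbb R$ be $1$-Lipschitz, and let $G$ be a standard Gaussian $n\times k$ matrix. With probability at least $1-4e^{-t}$,*
$$\sup_{\|\theta\|=1}|F(G\theta)-\mathbb EF(\xi)|\le C_2\sqrt{k+t}.$$

*Proof.* For unit vectors $\theta,\theta'$, the vectors $a=G(\theta+\theta')/2$ and $b=G(\theta-\theta')/2$ are independent. Given $a$, the function $b\mapsto F(a+b)-F(a-b)$ is odd and $2$-Lipschitz, so it has mean zero. By (F1), $X_\theta=F(G\theta)$ satisfies the hypothesis of (F4). Apply (F4), and apply (F1) at one fixed $\theta$. ∎

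### A.2 Held-out FIMA

Write $\bar T_i=[T_i,w_i]$ and $h_k=(x^\star-x^k,\sigma)\in\mathbb R^{n+1}$. The matrices $\bar T_i$ are independent and standard Gaussian, and
$$y_i-T_ix^k=\bar T_ih_k,\qquad\|h_k\|^2=\rho_k .$$
Let $e_1,e_2,\dots$ be the orthonormal vectors obtained from $h_0,\dots,h_{K-1}$ by Gram–Schmidt, skipping dependent vectors. Let $q_1,q_2,\dots$ be the columns of $Q_1$. Our assumptions imply $K\le m_2\le m_1$.

**Lemma 3.** *Almost surely, $Q_1$ and $Q_2$ each gain a column exactly when a new $e_j$ appears. On an extended probability space, whenever $e_j$ exists,*
$$\bar T_1^\top q_j=\beta_je_j+g_j-\sum_{i\le j}\Gamma_{ij}e_i,\qquad \bar T_2e_j=z_j. \tag{7}$$
*Here $\beta_j\sim\chi_{m_1-j+1}$, and $\Gamma$ is upper triangular with independent $N(0,1)$ entries. Both $[g_1,\dots,g_K]$ and $Z=[z_1,\dots,z_K]$ are standard Gaussian matrices independent of the algorithm's random numbers.*

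*Proof.* Condition on $\bar T_3$ and on all the algorithm's random numbers, including the seeds of $\mathcal A$. Draw $\Gamma$ independently. Let $P_j$ and $\Pi_j$ project onto the spans of $e_1,\dots,e_j$ and of $q_1,\dots,q_j$. Let $\mathcal F_j$ be generated by $e_i$, $q_i$, $\bar T_1^\top q_i$, $\bar T_2e_i$ and the $i$-th column of $\Gamma$, for $i\le j$. We show by induction that, given $\mathcal F_j$, the pair
$$X_j=(I-\Pi_j)\bar T_1,\qquad Y_j=\bar T_2(I-P_j)$$
has the law of $\big((I-\Pi_j)X(I-P_j),\,Y(I-P_j)\big)$, where $X,Y$ are independent standard Gaussian matrices. This is clear for $j=0$.

Assume it for $j-1$. While $h_k$ stays in the span of $e_1,\dots,e_{j-1}$, we have $X_{j-1}h_k=0$, and neither $Q_1$ nor $Q_2$ gains a column. During this time, Steps 2–6 use $\bar T_1,\bar T_2$ only through $\bar T_1^\top q_i$ and $\bar T_2e_i$ with $i<j$. So the existence and the value of $e_j$ are $\mathcal F_{j-1}$-measurable.

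If $h_k$ produces $e_j$, then $X_{j-1}h_k=\langle h_k,e_j\rangle X_{j-1}e_j$, with a positive coefficient. Hence $q_j=X_{j-1}e_j/\beta_j$, where $\beta_j=\|X_{j-1}e_j\|\sim\chi_{m_1-j+1}$. It follows that
$$\bar T_1^\top q_j=X_{j-1}^\top q_j=\beta_je_j+(I-P_j)X_{j-1}^\top q_j,\qquad X_j=(I-\Pi_j)X_{j-1}(I-P_j).$$
Given $\mathcal F_{j-1}$, the vector $X_{j-1}e_j$ is independent of $X_{j-1}(I-P_j)$. Conditionally on this vector too, $(I-P_j)X_{j-1}^\top q_j$ and $X_j$ are therefore independent and standard Gaussian on their subspaces.

Put $g_j=(I-P_j)X_{j-1}^\top q_j+\sum_{i\le j}\Gamma_{ij}e_i$. Similarly, $z_j=Y_{j-1}e_j$ is standard Gaussian and independent of $Y_j$, so it almost surely adds a column to $Q_2$. This completes the induction.

The vectors $g_j,z_j$ are $\mathcal F_j$-measurable and are standard Gaussian given $\mathcal F_{j-1}$. When $e_j$ does not exist, use fresh variables with the same laws. The stated distributions follow, and they do not depend on the initial conditioning. ∎

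#### A.2.1 Proof of Proposition 1

Write $Z=QS$ as in (F5), and put $\tilde S=S/\sqrt{m_2}$ and $\tilde B=\operatorname{diag}(\beta_j)/\sqrt{m_1}$. By (F2), (F3) and (F5), with probability at least $1-\delta/4$,
$$\|\Gamma\|\le C_3\sqrt{\ell_0},\qquad \max\{\|\tilde S-I\|,\|\tilde B-I\|\}\le C_3\sqrt{\ell_0/m_2}\le\varepsilon/3 .$$
The same bounds hold for the leading submatrices, which we denote by the same letters.

Fix $k$ and write $h_k=\sum_ja_je_j$, so that $\|a\|^2=\rho_k$. The matrix $Q_2$ consists of the leading columns of $Q$, and $r_2=\sum_ja_jz_j$. Therefore
$$c:=\frac{Q_2^\top r_2}{\sqrt{m_1m_2}}=\frac{\tilde Sa}{\sqrt{m_1}},\qquad\|c\|=s_k .$$
This gives the bounds on $m_1s_k^2$, and also $\|a\|\le2\sqrt{m_1}\,s_k$.

The vector $v^k-x^\star$ consists of the first $n$ coordinates of $\bar T_1^\top Q_1c-h_k$. By (7),
$$\bar T_1^\top Q_1c-h_k=\sum_jc_jg_j+\sum_j\big[(\tilde B\tilde S-I)a-\Gamma c\big]_j\,e_j .$$
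The last sum has norm at most $3C_3\sqrt{\ell_0/m_2}\,\|a\|+C_3\sqrt{\ell_0}\,s_k$. Since $m_1/m_2\le2/\varepsilon$, this is at most $C_1s_k\sqrt{\ell_0/\varepsilon}$. Let $G$ be the first $n$ rows of $[g_1,\dots,g_K]$, and let $c^k$ be $c$ padded with zeros. ∎

#### A.2.2 Proof of Theorem 1

*The monitor.* Fix $\bar T_1$, $\bar T_2$ and the algorithm's random numbers. For each sequence in $\{0,\dots,R\}^K$, run the algorithm with the choices in Step 6 forced by that sequence. This gives at most $(R+1)^K$ final points, none of which depends on $\bar T_3$. Every iterate or proposal of the actual run is one of them, since a forced run can select it and then keep it.

By (F2) and (3), the bound $|M-\rho|\le\varepsilon\rho$ holds at all these points, except with probability
$$2(R+1)^Ke^{-m_3\varepsilon^2/8}\le\delta/4 .$$
The values $M(x^k)$ never increase, and $(1+\varepsilon)/(1-\varepsilon)\le1+3\varepsilon$. This proves (i). The same comparison shows that (iii) implies (4).

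*The noise level.* Assume also the event of Proposition 1. Since $m_1\ge(1-2\varepsilon)m$,
$$s_k^2\le\frac{(1+\varepsilon)(1+3\varepsilon)\rho_0}{(1-2\varepsilon)m}\le(1-\varepsilon)\tau_{\max}^2 .$$
So $\tau_k$ is defined, and $\tau_k^2\ge s_k^2/(1-\varepsilon)\ge\rho_k/m$. If $\tau_k>\tau_{\min}$, minimality gives
$$\tau_k^2\le\frac{1+\varepsilon}{1-\varepsilon}\,s_k^2\le\frac{(1+\varepsilon)^2\rho_k}{(1-\varepsilon)(1-2\varepsilon)m}\le(1+6\varepsilon)\frac{\rho_k}m .$$
This proves (ii).

*The success probability of one call.* For $\tau\in\Lambda$, let $\varphi_\tau(z)$ be the probability, over the seed, that $\mathcal A(x^\star+\tau z,\tau)\in\mathcal U_\tau$. If $\varphi_\tau=1$ almost everywhere, calls at this level succeed almost surely. Otherwise define $\psi_\tau$ as in Lemma 1, and put
$$F_\tau(z)=\psi_\tau(\sqrt{1-\varepsilon}\,z),\qquad\mu_\tau=\mathbb EF_\tau(\xi).$$
Then $F_\tau$ is $\varepsilon^{-1/2}$-Lipschitz, and $\mathbb E\Phi(F_\tau(\xi))=\mathbb E\varphi_\tau(\xi)\ge p$.

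Let $\mathcal H_k$ be generated by $(T,w)$ and all random numbers drawn before Step 5 of iteration $k$. Given $\mathcal H_k$, the $R$ calls succeed independently, each with probability
$$\pi_k=\Phi\big(\psi_{\tau_k}((b^k-x^\star)/\tau_k)\big).$$
The matrix $G'=[G,\xi^0,\dots,\xi^{K-1}]$ is standard Gaussian. By Proposition 1 and Step 4,
$$(b^k-x^\star)/\tau_k=\sqrt{1-\varepsilon}\;G'\theta^k+\Delta^k/\tau_k$$
for some unit vector $\theta^k\in\mathbb R^{2K}$.

Apply Lemma 2 to each $\sqrt\varepsilon F_\tau$, with total failure probability $\delta/4$. Its bound is uniform in $\theta$, so it covers the adaptively chosen $\theta^k$. By Lemma 1, the term $\Delta^k/\tau_k$ changes $\psi_{\tau_k}$ by at most $C_1\sqrt{\ell_0}/\varepsilon$. Thus, outside the three exceptional events,
$$\Phi^{-1}(\pi_k)\ge\mu_{\tau_k}-C_4\sqrt\ell/\varepsilon\qquad\text{for all }k<K. \tag{8}$$

*Case (a).* Put $t=e^{-C\ell/\varepsilon^2}$. By Markov's inequality, $F_\tau(\xi)\ge\Phi^{-1}(1-2t)$ with probability at least $1/2$. Then (F1) and (6) give
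$$\mu_\tau\ge\sqrt{C\ell/\varepsilon^2-3}-\sqrt{2/\varepsilon}.$$
For large $C$, (8) yields $\Phi^{-1}(\pi_k)\ge2\sqrt\ell$. Hence $1-\pi_k\le e^{-2\ell}$.

*Case (b).* We have $\Phi(F_\tau(\xi))\ge p/2$ with probability at least $p/2$. Then (F1) and (6) give $\mu_\tau\ge-2\sqrt{2\log(2/p)/\varepsilon}$. By (8) and (6),
$$\pi_k\ge e^{-C_5(\ell+\log(1/p))/\varepsilon^2}.$$
For large $C$, this gives $R\pi_k\ge2\ell$.

*Conclusion.* In both cases, $(1-\pi_k)^R\le e^{-2\ell}$ outside the exceptional events. This inequality defines an $\mathcal H_k$-measurable event. So the probability that it holds while all $R$ calls fail is at most $e^{-2\ell}$. Summing over $k$ adds at most $Ke^{-2\ell}\le\delta/4$, which proves (iii). ∎

#### A.2.3 Proof of Corollary 1

Insert $\tau_k^2\le\tau_{\min}^2+(1+6\varepsilon)\rho_k/m$ into (4). Since $(1+3\varepsilon)(1+6\varepsilon)\le1+10\varepsilon$,
$$\rho_{k+1}\le\gamma\rho_k+(1+3\varepsilon)(\sigma^2+\kappa^2+d\tau_{\min}^2).$$
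Iterating gives (5). The last claim follows from Markov's inequality, because $1-1/(1+\varepsilon)\ge\varepsilon/2$. ∎

### A.3 Restarts: Proof of Theorem 2

We have $K=O(\mathcal L/\varepsilon)$ and $|\Lambda_j|=O(K)$. So (a) or (b) implies the corresponding hypotheses of Theorem 1, with $\delta'$ in place of $\delta$. Put $\bar\rho=(1+3\varepsilon)(\sigma^2+\kappa^2)/(1-\gamma)$. Call round $j$ *good* if
$$|M(\hat x_j)-\rho(\hat x_j)|\le\varepsilon\rho(\hat x_j)\qquad\text{and}\qquad\rho(\hat x_j)\le\bar\rho+\varepsilon\zeta^2\omega_j^2 .$$
Our parameters give $\gamma^K\le\varepsilon\zeta^2/2$ and
$$\frac{(1+3\varepsilon)d\tau_{\min}^2}{1-\gamma}\le\frac{m\tau_{\min}^2}{\varepsilon}\le\frac{\varepsilon\zeta^2\omega_j^2}2 .$$
By Corollary 1, round $j$ is good with probability at least $1-\delta'$ whenever it starts at a fixed point with $\rho\le\omega_j^2$. This covers round $0$.

Suppose that round $j$ is good and the algorithm continues. Then $\rho(\hat x_j)\le\zeta^2\omega_j^2$, so both $\sigma$ and $\|\hat x_j-x^\star\|$ are at most $\zeta\omega_j$. Given $(T,w)$ and the past, the law of the next starting point is within total variation distance $\zeta/\nu=\delta'$ of the law of
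$$\tilde x=x^\star+\nu\omega_j\xi .$$
The point $\tilde x$ is independent of $(T,w)$. By Markov's inequality, with probability at least $1-\delta'$,
$$\rho(\tilde x)\le\omega_j^2/8+\zeta^2\omega_j^2\le\omega_{j+1}^2 .$$
Hence round $j+1$ is the first bad round with probability at most $3\delta'$. All executed rounds are therefore good with probability at least $1-\delta$.

On this event, suppose first that the monitor stops the algorithm in round $j$. Then $\zeta^2\omega_j^2\le(1+3\varepsilon)\rho(\hat x)$, so
$$\rho(\hat x)\le\frac{\bar\rho}{1-\varepsilon(1+3\varepsilon)}\le(1+2\varepsilon)\bar\rho\le\frac{(1+6\varepsilon)(\sigma^2+\kappa^2)}{1-\gamma}.$$
Otherwise $\rho(\hat x)\le\zeta^2\omega_{J-1}^2\le4^{-J}\omega_0^2$. ∎

### A.4 Multiple Blocks: Proof of Corollary 2

Since every $\sigma_a$ is positive, the vectors $(x^\star-x^k,\sigma_a)$ satisfy the same linear relations for all $a$. So all systems gain columns at the same iterations. Run the induction of Lemma 3 on all systems together, with $\mathcal F_j$ containing the data of each. Their unrevealed parts remain conditionally independent, so the resulting matrices $G^{(a)}$ are independent.

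Apply Proposition 1 to each system, with $\delta/N$ in place of $\delta$. Then
$$v^k-x^\star=\sum_aG^{(a)}\frac{s_k^2}{s_{k,a}^2}c^{k,a}+\sum_a\frac{s_k^2}{s_{k,a}^2}\Delta^{k,a}.$$
The coefficients in the first sum have total squared norm $\sum_as_k^4/s_{k,a}^2=s_k^2$. By Cauchy–Schwarz, $\sum_as_k^2/s_{k,a}\le\sqrt N\,s_k$. So the second sum has norm at most $C_1s_k\sqrt{\ell/\varepsilon}$.

Harmonic sums preserve relative errors. Thus
$$(1-\varepsilon)V_k\le s_k^2\le\frac{1+\varepsilon}{1-2\varepsilon}V_k .$$
The counting argument, applied to each $M_a$, likewise puts $M(x)$ within a factor $1\pm\varepsilon$ of $V(\|x-x^\star\|^2)$. The rest of Section A.2.2 now applies, with $V_k$ in place of $\rho_k/m$ and with $(N+1)K$ columns in $G'$. The last step uses that $V$ is increasing. ∎

### A.5 Low-rank Recovery: Proof of Corollary 3

It suffices to show that, for large $D$ and uniformly in $X^\star$ and $\tau$,
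$$\mathcal E_{1/2}(\tau)\le2(1+\alpha)^4rD\tau^2 . \tag{9}$$
Indeed, choose $\alpha,\varepsilon$ with $2(1+\alpha)^4(1+10\varepsilon)\le(1-\varepsilon)(2+\eta)$. Then Theorem 2(b) applies, because $m\ge D$ and $\mathcal L=O(\log D)$.

*Reduction to one singular value.* For an input with white noise, $Y'$ and $Y''$ are independent. Their noise variances are $\tau'^2=(1+\alpha^2)\tau^2$ and $(1+\alpha^{-2})\tau^2$. So the squared error of the module is at most
$$\|(I-P_L)X^\star\|_F^2+\|X^\star(I-P_R)\|_F^2+(1+\alpha^{-2})\tau^2\chi^2_{r^2}. \tag{10}$$
The last term is $o_{\mathbb P}(rD\tau^2)$.

Apply the map $A\mapsto\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$ to $Y'/(\tau'\sqrt D)$. Write the result as $H=X+E$, where $X$ is the signal and $E$ is the noise. Then $\|E\|\to2$ in probability. The projection $P=\operatorname{diag}(I-P_L,I-P_R)$ commutes with $H$, and $\|PH\|\le\|E\|$ by Weyl's inequality.

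For each singular pair $(a,b)$ of $X^\star$ with nonzero singular value, $e=(a,b)/\sqrt2$ satisfies $Xe=\theta e$ with $\theta>0$. The first two terms of (10) sum to
$$2\tau'^2D\sum\theta^2\|Pe\|^2,$$
where the sum runs over these at most $r$ pairs. Always $\theta\|Pe\|=\|P(H-E)e\|\le2\|E\|$.

We claim that, for each pair, $\theta\|Pe\|\le1+\alpha$ with probability $1-o(1)$, uniformly. By Markov's inequality, only $o_{\mathbb P}(r)$ pairs then violate this bound, and (9) follows. The claim is trivial for $\theta\le1+\alpha$, so assume $\theta>1+\alpha$.

*An approximate eigenvector.* Fix an integer $L$, depending only on $\alpha$. Define $u_0=e$, $u_1=Ee$ and $u_{k+1}=Eu_k-u_{k-1}$. This is the recurrence of the orthonormal polynomials of the semicircle law. The Marchenko–Pastur law and orthogonal invariance give, for $k,l\le L+1$,
$$\langle u_k,u_l\rangle=\mathbf 1_{k=l}+o_{\mathbb P}(1),\qquad\langle(a,-b),u_k\rangle=o_{\mathbb P}(1).$$
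The law of $u_k$ is invariant under the pairs of rotations that fix $a$ and $b$. So its projection onto the remaining singular directions of $X^\star$ has squared norm $O_{\mathbb P}(r/D)$. Hence, for $k\ge1$, the projection $u_k'$ of $u_k$ onto $\ker X$ satisfies $\|u_k'-u_k\|=o_{\mathbb P}(1)$. None of these estimates depends on the singular values.

Put $f=e+\sum_{k=1}^L\theta^{-k}u_k'$ and $\lambda=\theta+1/\theta$. Since $Xf=\theta e$, the recurrence gives
$$(H-\lambda)f=\theta^{-L}u_{L+1}-\theta^{-L-1}u_L+o_{\mathbb P}(1).$$
Moreover, $\|P(H-\lambda)f\|\ge(\lambda-\|E\|)\|Pf\|$ and $\lambda-2\ge\theta\alpha^2/(1+\alpha)^2$. For $L$ large enough, it follows that $\theta\|Pf\|\le\alpha/2$ with probability $1-o(1)$.

Finally, $f-e$ is orthogonal to $e$, and $t=\|f-e\|^2\le(1+o_{\mathbb P}(1))/(\theta^2-1)$. Therefore
$$\Big\|e-\frac f{1+t}\Big\|^2=\frac t{1+t}\le\frac{1+o_{\mathbb P}(1)}{\theta^2}.$$
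Thus $\theta\|Pe\|\le1+\alpha/2+o_{\mathbb P}(1)$, which proves the claim. ∎
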